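# The Computational Price of Adaptive Dense Subgraph Discovery under Arbitrary Edge-wise Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive dense subgraph discovery (ADSD) extracts a subnetwork of unknown size by maximizing $|E(S)|/|S|^\lambda$. Its greedy implementation can lose a factor of $n^{1/4}$, and it has been unclear whether a polynomial loss is intrinsic to the objective. We study a random signal subgraph observed with arbitrary false positive edges and with most of its own edges deleted by an adversary. We give a polynomial-time algorithm that attains the signal's objective value within a factor $n^{\gamma(\lambda)+\epsilon}$. The explicit exponent $\gamma$ vanishes precisely at $\lambda=1,\frac32,\frac53,\frac74,\ldots$, and its maximum is $(5\sqrt5-11)/4\approx0.045$. We then prove lower bounds against polynomials of degree $n^{\Omega(1)}$. They match $\gamma(\lambda)$ for $\lambda\le3/2$, a range that includes the maximum, and give $\gamma(\lambda)/2$ elsewhere. Under the low-degree criterion, a polynomial loss is therefore avoidable in this model if and only if $1/(2-\lambda)$ is an integer. Without false negatives, it is avoidable for every $\lambda$.

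Keywords: densest subgraph, log-density threshold, low-degree polynomials, semi-random model

## 1 Introduction

Group-level connectome studies produce a graph of edge-wise test results, in which a disease-related subnetwork is hidden among erroneous edges. The size of this subnetwork is unknown. Maximizing the average degree tends to select too many nodes, while maximizing the edge ratio selects too few. Wu et al. (2022) base their ADSD method on the intermediate objective $|E(S)|/|S|^\lambda$, $1\le\lambda\le2$, and choose $\lambda$ by likelihood. The same objective was studied by Yanagisawa and Hara (2018) and Kawase and Miyauchi (2018).

At $\lambda=1$ the maximum can be computed exactly (Goldberg, 1984), and greedy peeling is a 2-approximation (Charikar, 2000). For $1<\lambda<2$, the published guarantee is $O(n^{(\lambda-1)(2-\lambda)})$ (Kawase and Miyauchi, 2018, Wu et al., 2022). Its worst case, $n^{1/4}$, coincides with the ratio of Bhaskara et al. (2010) for the densest $k$-subgraph problem. Lower bounds for that problem (Manurangsi, 2017, Dhawan et al., 2023) do not directly apply, because ADSD may choose the subgraph size. We know of no earlier polynomial-factor computational lower bound for the ADSD objective.

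This article asks how much of the objective an efficient method can retain under both types of edge-wise error. Errors in connectome data are dependent and structured, so we make no distributional assumption about them. We develop an algorithm whose loss is governed by an explicit exponent $\gamma(\lambda)$, and we prove corresponding low-degree lower bounds. The exponent has infinitely many zeros, located at the Kővári–Sós–Turán exponents $2-1/r$ (Kővári et al., 1954). In particular, it vanishes at $\lambda=3/2$, where peeling performs worst.

Our approach builds on the log-density framework and the caterpillar counts of Bhaskara et al. (2010). Balanced rooted graphs go back to Spencer (1990), and our trees are variants of those of Bukh and Conlon (2018). The refinement step is in the spirit of the container method (Kleitman and Winston, 1982). The hard instances are related to the planted vertex expansion and label cover models of Chlamtáč et al. (2017a, 2017b). We exclude rare dense configurations from the low-degree calculation, as Dhawan et al. (2023) do. The additional idea is that the integrality of vertex degrees bends the log-density threshold of an unbalanced bipartite graph, and that this bend determines the loss for ADSD.

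## 2 Methods

### 2.1 Background: a signal subgraph with edge-wise errors

Let $G=(V,E)$ be the binary graph of edge-wise findings, with $|V|=n$. For nonempty $S\subseteq V$, let $E(S)$ be the set of edges inside $S$, and define
$$f(S;\lambda)=\frac{|E(S)|}{|S|^\lambda}.$$

The *signal graph* $G_0$ is an Erdős–Rényi graph with edge probability $p$ on a set $S_0\subseteq V$ of size $k$. Both $k$ and $p$ are unknown and may depend on $n$. Its expected objective value is of order
$$f_0(\lambda)=pk^{2-\lambda}.$$

We call $G$ a *corruption* of $G_0$ if it contains at least a fraction $1/\log n$ of the edges of $G_0$. There is no other restriction, and $G$ may be chosen after seeing $G_0$. The background can thus contain hubs, communities, and other dense subgraphs. Deletions can also give the signal an internal block structure.

#### 2.1.1 Greedy peeling

The guarantee for peeling is essentially sharp in this model. Fix $1<\lambda<2$, and take $p=1$ and $k=\lceil n^{\lambda-1}\rceil$. On the remaining nodes, place a random graph with edge probability $3k/n$. With high probability all background degrees exceed $k$, so peeling removes $S_0$ first. By Chernoff and union bounds, every background set $S$ spans $O(k|S|^2/n+|S|\log n)$ edges. Peeling therefore returns value $O(\log n)$, although $f_0(\lambda)\ge n^{(\lambda-1)(2-\lambda)}$.

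### 2.2 Dense subgraph discovery by refinement

We work with pairs $(A,B)$ of node sets, which may overlap. Let $e(A,B)$ count adjacent ordered pairs in $A\times B$, and let $\rho(A,B)=e(A,B)/(|A||B|)$. Given $\epsilon\in(0,1)$, set
$$\delta=1/\lceil10/\epsilon\rceil,\qquad L=\delta^{-3},\qquad Z=\lceil n^\delta\rceil.$$

A *pattern* is a tree with $t$ edges, $1\le t\le L$, whose two color classes are called left and right. An ordered, possibly empty, set of right leaves is designated as its *roots*. We write $a$ for the number of left vertices, $b$ for the number of right non-roots, and $\ell$ for the number of roots. Thus $t+1=a+b+\ell$ and $\ell\le t$. An *embedding* into $(A,B)$ is an injective, adjacency-preserving map that sends left vertices into $A$ and right vertices into $B$.

#### 2.2.1 Refining a pair

Algorithm 1 looks for root tuples with unusually many extensions and uses them to construct smaller pairs.

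**Algorithm 1** Refinements of $(A,B)$, where $\rho=\rho(A,B)>0$

1. Let $A^+$ consist of the nodes of $A$ with more than $Z\rho|B|$ neighbors in $B$. Define $B^+$ symmetrically. Output $(A^+,B)$ and $(A,B^+)$.
2. For every pattern, do the following.
   - For $\mathbf z\in B^\ell$, count the embeddings into $(A\setminus A^+,B\setminus B^+)$ that send the roots to $\mathbf z$. Let $\mathcal R_\ell$ be the set of tuples whose count exceeds $Z^{2t}|A|^a|B|^b\rho^t$.
   - For $j=\ell,\ldots,1$ and $\mathbf z\in B^{j-1}$, put $B_j(\mathbf z)=\{y:(\mathbf z,y)\in\mathcal R_j\}$. If $|B_j(\mathbf z)|\ge|B|/Z$, place $\mathbf z$ in $\mathcal R_{j-1}$. Otherwise output $(A,B_j(\mathbf z))$.
3. If $|A|<|B|/Z$, output $(A,A)$.

#### 2.2.2 One list for all values of $\lambda$

**Algorithm 2** The complete procedure

1. Let generation $0$ consist of $(V,V)$.
2. Let generation $i+1$ consist of all refinements of pairs in generation $i$, together with their reversals $(B,A)$. Discard pairs with $e(A,B)=0$.
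3. For each pair in any generation with $|A|\le|B|$, let $B'$ consist of the $|A|$ nodes of $B$ with the most neighbors in $A$. Add $A\cup B'$ to the output list.

Each refinement divides $|A||B|$ by more than $Z$, so no generation has index above $2/\delta$. The running time is therefore $n^{O(\epsilon^{-4})}$. The list does not depend on $k$, $p$, or $\lambda$. For any given $\lambda$, we can select its member with the largest objective value.

## 3 Theoretical results

For $\lambda\in[1,2)$, let $r\ge1$ be the integer with $2-\frac1r\le\lambda<2-\frac1{r+1}$. Define
$$u=\sqrt{r(r+1)\Big(\lambda-2+\frac1r\Big)}\in[0,1),\qquad
\gamma(\lambda)=\frac{1}{r(r+1)}\cdot\frac{u^2(1-u)}{1+u}.\tag{1}$$
The second factor is maximized when $u^2+u=1$. Hence the maximum of $\gamma$ is $(5\sqrt5-11)/4$, attained at $\lambda=(7-\sqrt5)/4\approx1.19$.

Table 1: Exponent of the loss factor.

| $\lambda$ | 1.1 | 1.2 | 1.4 | 3/2 | 1.6 | 5/3 |
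|---|---|---|---|---|---|---|
| Greedy peeling | 0.090 | 0.160 | 0.240 | 0.250 | 0.240 | 0.222 |
| $\gamma(\lambda)$ | 0.038 | 0.045 | 0.022 | 0 | 0.013 | 0 |

**Theorem 1** (Guarantee under arbitrary errors). *For every $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds with probability $1-o(1)$ over $G_0$. For every corruption $G$ and every $\lambda\in[1,2)$ with $f_0(\lambda)\ge n^{\gamma(\lambda)+\epsilon}$, the list of Algorithm 2 contains a set $S$ with*
$$f(S;\lambda)\ge n^{-\gamma(\lambda)-\epsilon}f_0(\lambda)
\qquad\text{and}\qquad |S\cap S_0|\ge k/(\log n)^C.$$

If $f_0(\lambda)<n^{\gamma(\lambda)+\epsilon}$, any single edge satisfies the first inequality up to a factor of 4. The next theorem shows that the exponent is due to the false negatives.

**Theorem 2** (False positives only). *For corruptions that contain every edge of $G_0$, Theorem 1 holds with $\gamma(\lambda)$ replaced by $0$.*

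We assess optimality with low-degree polynomials in the adjacency entries. This class includes subgraph counts and captures the usual spectral tests (Kunisky et al., 2022). Put $\gamma_-(\lambda)=\gamma(\lambda)$ for $\lambda\le3/2$, and $\gamma_-(\lambda)=\gamma(\lambda)/2$ for $\lambda>3/2$.

**Theorem 3** (Low-degree lower bound). *Fix $\epsilon>0$ and $\lambda\in(1,2)$ such that $1/(2-\lambda)$ is not an integer. There are $\omega>0$ and, along an infinite sequence of $n$, distributions $\mathbb P_0,\mathbb P_1$ on $n$-node graphs with the following properties.*

1. *Under $\mathbb P_0$, $\max_S f(S;\lambda)\le n^\epsilon$ with probability $1-o(1)$.*
2. *A graph from $\mathbb P_1$ can be coupled with a signal graph $G_0$ so that, with probability $1-o(1)$, it contains at least a third of the edges of $G_0$, and both $f_0(\lambda)$ and $f(S_0;\lambda)$ are at least $n^{\gamma_-(\lambda)-\epsilon}$.*
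3. *Every polynomial $g$ of degree at most $n^\omega$ satisfies*
$$|\mathbb E_1g-\mathbb E_0g|\le n^{-\omega}\sqrt{\operatorname{Var}_0 g}.$$

Theorem 3 is unconditional. Extending it to all efficient algorithms requires a hypothesis. Let $\Gamma(\lambda)$ be the infimum of the $x>0$ for which some polynomial-time algorithm has the following guarantee: whenever $f_0(\lambda)\ge n^x$, with probability $1-o(1)$ it finds value at least $n^{-x}f_0(\lambda)$, however the corruption is chosen.

**Corollary 1.** *Assume that no polynomial-time test distinguishes, with vanishing error, any of the pairs constructed for Theorem 3. Then $\Gamma=\gamma$ on $[1,3/2]$ and $\gamma/2\le\Gamma\le\gamma$ on $(3/2,2)$. In particular,*
$$\Gamma(\lambda)=0\iff\frac1{2-\lambda}\in\mathbb Z,
\qquad\qquad\max_\lambda\Gamma(\lambda)=\frac{5\sqrt5-11}{4}.$$
*Moreover, for $0<x<\gamma_-(\lambda)$, no polynomial-time algorithm approximates $\max_Sf(S;\lambda)$ within $n^x$ on all graphs.*

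All proofs are given in Appendix A.

## 4 Discussions

Replacing a size constraint by the penalty $|S|^\lambda$ removes much of the difficulty of extracting a random signal subgraph. False positives alone cost at most $n^\epsilon$, whatever their structure. With false negatives as well, a loss of $n^{0.0451}$ suffices for every $\lambda$, and Theorem 3 gives evidence that this is essentially optimal. As $\lambda\downarrow1$, the ratio of $\gamma(\lambda)$ to $(\lambda-1)(2-\lambda)$ tends to one. Under the hypothesis of Corollary 1, the exponent of peeling is thus optimal to first order near $\lambda=1$.

The results have several limitations. Corollary 1 is conditional, and low-degree predictions fail for some specially constructed problems (Buhai et al., 2025). Our two exponents differ by a factor of two for $\lambda>3/2$. Theorem 1 uses the randomness of the signal, so it is not a worst-case approximation guarantee. Finally, Algorithm 2 is too slow for practical use, and we report no data analysis or simulation.

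## References

Bhaskara, A., M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan (2010). Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*.

Buhai, R.-D., J.-T. Hsieh, A. Jain, and P. K. Kothari (2025). The quasi-polynomial low-degree conjecture is false. In *FOCS*.

Bukh, B. and D. Conlon (2018). Rational exponents in extremal graph theory. *Journal of the European Mathematical Society* 20, 1747–1757.

Charikar, M. (2000). Greedy approximation algorithms for finding dense components in a graph. In *APPROX*, pp. 84–95.

Chlamtáč, E., M. Dinitz, and Y. Makarychev (2017a). Minimizing the union: tight approximations for small set bipartite vertex expansion. In *SODA*.

Chlamtáč, E., P. Manurangsi, D. Moshkovitz, and A. Vijayaraghavan (2017b). Approximation algorithms for label cover and the log-density threshold. In *SODA*.

Dhawan, A., C. Mao, and A. S. Wein (2023). Detection of dense subhypergraphs by low-degree polynomials. *arXiv:2304.08135*.

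Goldberg, A. V. (1984). *Finding a maximum density subgraph*. Technical report, University of California, Berkeley.

Kawase, Y. and A. Miyauchi (2018). The densest subgraph problem with a convex/concave size function. *Algorithmica* 80, 3461–3480.

Kleitman, D. J. and K. J. Winston (1982). On the number of graphs without 4-cycles. *Discrete Mathematics* 41, 167–172.

Kővári, T., V. T. Sós, and P. Turán (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum* 3, 50–57.

Kunisky, D., A. S. Wein, and A. S. Bandeira (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Springer.

Manurangsi, P. (2017). Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*.

Spencer, J. (1990). Counting extensions. *Journal of Combinatorial Theory, Series A* 55, 247–255.

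Wu, Q., X. Huang, A. Culbreth, J. Waltz, E. Hong, and S. Chen (2022). Extracting brain disease-related connectome subgraphs by adaptive dense subgraph discovery. *Biometrics* 78, 1566–1578.

Yanagisawa, H. and S. Hara (2018). Discounted average degree density metric and new algorithms for the densest subgraph problem. *Networks* 71, 3–15.

## 5 Appendix A

Throughout, $n$ is sufficiently large and $\eta=2-\lambda$, so that $\frac1{r+1}<\eta\le\frac1r$. With $\Delta=\eta-\frac1{r+1}$, definition (1) gives
$$1-r\eta=\frac{u^2}{r+1},\qquad
\Delta=\frac{1-u^2}{r(r+1)},\qquad
\gamma(\lambda)=\Delta\Big(\frac u{1+u}\Big)^2.\tag{2}$$

### 5.1 Lemmas for the algorithm

In Theorems 1 and 2 we have $pk^\eta\ge n^\epsilon$. Consequently $pk\ge n^\epsilon$, $r\le1/\epsilon$, and $p=k^{-\theta}$ with $0\le\theta<\eta$. Put
$$c=(r+1)\theta-1,\qquad c_+=\max(c,0)<1.$$

For a set $U$ of non-roots of a pattern, let $t(U)$ be the number of edges spanned by $U$ together with the roots. Call the pattern *balanced* if $\theta\,t(U)\le|U|$ for every $U$. Write $\mu=k^{a+b}p^t$.

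**Lemma 1** (Properties of the signal). *With probability $1-o(1)$, the graph $G_0$ has the following properties.*

- *(P1) Every degree is at most $2pk$.*
- *(P2) Every $X\subseteq S_0$ with $|X|\ge kn^{-\epsilon/2}$ contains at least $p|X|^2/2$ adjacent ordered pairs.*
- *(P3) Every balanced pattern satisfies $\sum_{\mathbf z}N_0(\mathbf z)^2\le k^\ell\mu^2\log n$, where $N_0(\mathbf z)$ counts embeddings into $G_0$ with roots at $\mathbf z$.*

*Proof.* Property (P1) follows from the Chernoff bound. A fixed set $X$ violates (P2) with probability $\exp(-\Omega(|X|n^{\epsilon/2}))$, and there are at most $n^{|X|}$ sets of its size.

The sum in (P3) counts pairs of embeddings that agree on the roots. Let $U$ be the set of non-roots that the second map sends into the image of the first. For fixed $U$, there are $O(k^{\ell+2(a+b)-|U|})$ such pairs of injective maps. Each pair requires at least $2t-t(U)$ distinct edges. Their expected contribution is therefore
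$$O\big(k^\ell\mu^2\,k^{\theta t(U)-|U|}\big)=O(k^\ell\mu^2).$$
The numbers of patterns and of sets $U$ are bounded in terms of $\epsilon$, so Markov's inequality proves (P3). $\square$

This event depends on neither $G$ nor $\lambda$. We assume it until Section 5.2.3.

**Lemma 2** (A stable pair). *For every corruption $G$, Algorithm 2 generates a pair $(A,B)$ with $|A|\le|B|$ and $|A\cap S_0|\ge k/(\log n)^C$ such that, with $\rho=\rho(A,B)$, every balanced pattern satisfies*
$$k^{a+b}p^t\le Z^{3t}|A|^a|B|^b\rho^t.\tag{3}$$
*If $G$ contains $G_0$, then also $|B|\le Z|A|$.*

*Proof.* Define the *mass* of a pair $(A,B)$ as the number of ordered pairs in $A\times B$ adjacent in both $G$ and $G_0$, divided by $pk^2$. Set $\kappa_0=1/(2\log n)$ and $\kappa_{i+1}=\kappa_i^{2L+3}$. By (P2), the pair $(V,V)$ has mass at least $\kappa_0$.

Take the largest $i$ such that generation $i$ has a pair $(A,B)$ of mass at least $\kappa:=\kappa_i$. After reversal if necessary, $|A|\le|B|$. Every refinement of this pair has mass below $\kappa^{2L+3}$. Since $i\le2/\delta$, we have $\kappa\ge(\log n)^{-O(1)}$. Property (P1) gives $|A\cap S_0|\ge\kappa k/2$, which proves the overlap bound.

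If $G$ contains $G_0$, then (P2) shows that $(A,A)$ has mass at least $\kappa^2/8$. It is therefore not a refinement, and so $|B|\le Z|A|$.

It remains to prove (3). Fix a balanced pattern and suppose that (3) fails. We construct a refinement of excessive mass.

*Step 1: the sets $\mathcal R_j$ are small.* Embed the tree one vertex at a time into $(A\setminus A^+,B\setminus B^+)$. The degree bounds show that there are at most $|A|^a|B|^{b+\ell}(Z\rho)^t$ embeddings. Thus
$$|\mathcal R_\ell|<|B|^\ell Z^{-t}\le(|B|/Z)^\ell.$$
Downward induction gives $|\mathcal R_j|<(|B|/Z)^j$ for every $j$. In particular, $\mathcal R_0$ is empty.

*Step 2: many signal tuples lie in $\mathcal R_\ell$.* Both $(A^+,B)$ and $(A,B^+)$ have mass below $\kappa/4$. Form a bipartite graph on disjoint copies of $S_0\cap(A\setminus A^+)$ and $S_0\cap(B\setminus B^+)$, using the edges common to $G$ and $G_0$. It has at most $2k$ vertices and at least $\kappa pk^2/2$ edges. Repeatedly deleting vertices of degree below $\kappa pk/8$ leaves a graph $J$ with at least $\kappa pk^2/4$ edges and minimum degree at least $\kappa pk/8$.

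Embed the pattern greedily into $J$, starting with one edge and avoiding nodes of $V$ already used. With $\xi=(\kappa/16)^L$, this gives at least
$$\frac{\kappa pk^2}{4}\Big(\frac{\kappa pk}{8}-L\Big)^{t-1}\ge\xi k^{t+1}p^t=\xi k^\ell\mu$$
embeddings. Call a root tuple *good* if it supports at least $\xi\mu/2$ of them. Good tuples account for at least $\xi k^\ell\mu/2$ embeddings. By Cauchy–Schwarz and (P3), there are at least $\xi^2k^\ell/(4\log n)$ good tuples.

Since (3) fails and $\xi Z>2$, every good tuple belongs to $\mathcal R_\ell$. If $\ell=0$, this already contradicts Step 1.

*Step 3: one refinement retains too much mass.* For each good tuple, take the least $j$ whose length-$j$ prefix lies in $\mathcal R_j$. By Step 1, $j\ge1$. Apply the pigeonhole principle to $j$ and to all coordinates other than the $j$th. We obtain $\mathbf z\in B^{j-1}\setminus\mathcal R_{j-1}$ such that $B_j(\mathbf z)$ contains at least $\xi^2k/(4L\log n)$ right vertices of $J$. By the minimum degree of $J$, the refinement $(A,B_j(\mathbf z))$ has mass at least
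$$\frac{\xi^2\kappa}{32L\log n}\ge\kappa^{2L+3},$$
where we used $\kappa\le1/\log n$. This is a contradiction. $\square$

Only two patterns are needed. Their left vertices have the two integer degrees that bracket $1/\eta$.

**Lemma 3** (Two balanced patterns). *The star with one left vertex and $r$ roots is balanced. There is also a balanced pattern with $t=(r+1)a$ and $b/a\le c_++3\delta$.*

*Proof.* The star is balanced because $r\theta<1$.

For the second pattern, put $c'=\max(c,\delta)<1$ and $b=1/\delta+2$. Start with right non-roots $y_1,\ldots,y_b$. For each $i<b$, add a left vertex adjacent to $y_i$, $y_{i+1}$, and $r-1$ new roots. For each $i\le b$, add
$$\lfloor i/c'\rfloor-\lfloor(i-1)/c'\rfloor-1\ge0$$
further left vertices, each adjacent to $y_i$ and to $r$ new roots. This is a tree in which every left vertex has degree $r+1$. It has $a=\lfloor b/c'\rfloor-1\ge(b-2)/c'$ left vertices. Hence $b/a\le c'(1+2\delta)\le c_++3\delta$ and $t\le(r+1)b/\delta\le L$.

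Now consider $|U|-\theta t(U)$ for a set $U$ of non-roots, charging each edge to its left endpoint. Each $y_i\in U$ contributes $1$. A left vertex of $U$ contributes at least $1-r\theta>0$, unless all its non-root neighbors lie in $U$. In that case it contributes $-c\ge-c'$.

Split the $y_i\in U$ into maximal consecutive runs. The number of left vertices whose non-root neighbors all lie in a run $y_i,\ldots,y_j$ is
$$\lfloor j/c'\rfloor-\lfloor(i-1)/c'\rfloor-1<(j-i+1)/c'.$$
Each run therefore covers the negative contributions attached to it, and the pattern is balanced. $\square$

**Lemma 4** (The exponent). *For every $h\in[0,1]$,*
$$\min\{(\eta-\theta)h,\ (1-r\eta)c_+(1-h)\}\le\gamma(\lambda).$$

*Proof.* This is immediate if $c\le0$ or $u=0$. Otherwise write $\eta-\theta=q\Delta$ with $0<q<1$. By (2), the two terms are $\Delta qh$ and $\Delta u^2(1-q)(1-h)$. If their minimum is $\Delta y^2$ with $y\ge0$, then
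$$y+y/u\le\sqrt{qh}+\sqrt{(1-q)(1-h)}\le1.$$
Thus $y\le u/(1+u)$, and (2) completes the proof. $\square$

### 5.2 Proofs

#### 5.2.1 Proof of Theorem 1

Take the pair of Lemma 2 and its output $S=A\cup B'$. The overlap bound follows from $A\subseteq S$. Define
$$h=\log_nk,\qquad\alpha=\log_n\frac{|A|}k,\qquad\beta=\log_n\frac{|B|}k,\qquad s=\log_n\frac p{Z^3\rho}.$$
We have $|E(S)|\ge e(A,B')/2\ge\rho|A|^2/2$ and $|S|\le2|A|$. Therefore
$$f(S;\lambda)\ge\frac{\rho|A|^\eta}{8}=\frac{f_0(\lambda)}{8Z^3}\,n^{-(s-\eta\alpha)}.\tag{4}$$

Inequality (3) reads $ts\le a\alpha+b\beta$. The two patterns of Lemma 3 give
$$s\le\frac\alpha r,\qquad s\le\frac{\alpha+(b/a)\beta}{r+1}.\tag{5}$$
Combine these with weights $1-u^2$ and $u^2$. By (2), the resulting coefficient of $\alpha$ is $\eta$. Since $\beta\le1-h$, we obtain
$$s-\eta\alpha\le(1-r\eta)\frac ba(1-h)\le(1-r\eta)c_+(1-h)+3\delta.$$

By assumption, $(\eta-\theta)h=\log_nf_0(\lambda)>\gamma(\lambda)$. Lemma 4 therefore yields $s-\eta\alpha\le\gamma(\lambda)+3\delta$. Substitution into (4) proves the theorem, because $8Z^3n^{3\delta}\le n^\epsilon$. $\square$

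#### 5.2.2 Proof of Theorem 2

Use the same pair and notation. Lemma 2 now gives $\beta\le\alpha+\delta+o(1)$ and $-o(1)\le\alpha\le1$. Also $1+c_+\le(r+1)\eta$ and $b/a\le2$. The second inequality of (5) implies
$$(r+1)s\le(1+b/a)\alpha+2\delta+o(1)\le(r+1)\eta\alpha+5\delta+o(1).$$
Hence $s-\eta\alpha\le3\delta$, and (4) gives the claim. $\square$

#### 5.2.3 Proof of Theorem 3

*Part 1: parameters.* Here $0<u<1$. Set
$$q=\frac u{1+u},\qquad\theta=\eta-q\Delta,\qquad c=(r+1)\theta-1=(r+1)(1-q)\Delta.$$
By (2) and $r\theta<1$,
$$0<c<\theta<1/r,\qquad(1-r\eta)\,c/u=\eta-\theta.\tag{6}$$
Let $\delta>0$ now denote a sufficiently small constant. The following parameters play the same roles as in Section 5.2.1, but are exponents of $k$.

| | $s$ | $\alpha$ | $\beta$ |
|---|---|---|---|
| $r=1$ | $c/u$ | $c/u$ | $1/u+\delta$ |
| $r\ge2$ | $\theta+2c/u$ | $1+2rc/u+\delta$ | $1+2/u+\delta$ |

In both cases, (6) gives
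$$s\le\alpha\le\beta,\qquad\beta\ge1,\qquad s<\beta\theta,\qquad\eta(1+\alpha)-\theta-s\le\delta.\tag{7}$$
For integers $j\ge2$, define
$$\psi(j)=\begin{cases}1-j\theta+js-\alpha,&j\le r,\\ \beta(1-j\theta)+js-\alpha,&j\ge r+1.\end{cases}$$
Substitution shows that $\psi(j)\le-\delta$ for $2\le j\le r$, and that $\psi(r+1)\le-c\delta$. Beyond $r+1$, the slope is $s-\beta\theta<0$. Thus there is a constant $\nu>0$ with
$$\psi(j)\le-\nu j\qquad\text{for all }j\ge2.\tag{8}$$

Let $k\to\infty$ and put
$$p=k^{-\theta},\qquad Q=\lceil k^s\rceil,\qquad d=\lceil k^{\alpha-s}\rceil,\qquad m=Qd,\qquad M=\lceil k^\beta\rceil.$$
Then $k^\alpha\le m\le4k^\alpha$. Also put $\omega_0=\nu/(4+6\beta)$ and $D=k^{\omega_0}$.

*Part 2: the distributions.* The left nodes are $[k]\times[m]$ and the right nodes are $[k]\times[M]$. Hence $n=\Theta(k^{1+\beta})$. For each $x\in[k]$ and each right node $w$, declare $(x,w)$ *active* independently with probability $p$.

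Under $\mathbb P_0$, each active pair independently receives a uniformly random $d$-subset $I_{xw}\subseteq[m]$. We join $w$ to every node of $\{x\}\times I_{xw}$.

Under $\mathbb P_1$, we also draw $\sigma\in[m]^k$ and $\tau\in[M]^k$ uniformly and independently. Let $H_\tau$ be the set of active pairs of the form $(x,(y,\tau_y))$. It is a $k\times k$ bipartite random graph with edge probability $p$. Call it *sparse* if every subgraph with $t\le D$ edges has at least $(\theta-3\omega_0)t$ vertices. If $H_\tau$ is sparse, then for each $(x,w)\in H_\tau$ we draw $I_{xw}$ uniformly among the $d$-subsets containing $\sigma_x$. All other subsets, and all subsets when $H_\tau$ is not sparse, are drawn as under $\mathbb P_0$.

There are at most $t^{2t}$ isomorphism types of bipartite graphs with designated sides, $t$ edges, and no isolated vertices. A type with $v$ vertices has at most $k^{v-\theta t}$ expected copies in $H_\tau$. Therefore
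$$\mathbb P(H_\tau\text{ is not sparse})\le\sum_{t\ge1}D^{2t}k^{-3\omega_0t}=o(1).$$

*Part 3: the signal.* Let $S_0$ consist of the $2k$ nodes $(x,\sigma_x)$ and $(y,\tau_y)$. When $H_\tau$ is sparse, $S_0$ induces a copy of it. To obtain $G_0$, place $H_\tau$ on $S_0$ and add independent edges with probability $p$ inside each side. Then $G_0$ is an Erdős–Rényi graph on $S_0$.

With probability $1-o(1)$, the observed graph retains at least a third of the edges of $G_0$, and $|E(S_0)|\ge pk^2/2$. Both $f_0(\lambda)$ and $f(S_0;\lambda)$ are then at least $k^{q\Delta}/8$. Now $1+\beta$ equals $1/q+\delta$ for $r=1$, and $2/q+\delta$ for $r\ge2$. Since $\gamma(\lambda)=q^2\Delta$, property 2 holds for sufficiently small $\delta$.

*Part 4: the null optimum.* Fix a set $S$ of $v\ge1$ nodes, and let $S_x\subseteq[m]$ be its trace on the left block $\{x\}\times[m]$. Put
$$\zeta=\big(1+\min(v,m)/Q\big)^{-1}\le1.$$
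A uniform $d$-subset $I$ contains any given $j$ elements with probability at most $Q^{-j}$. Expanding a product over $S_x$ gives
$$\mathbb E\,e^{\zeta|I\cap S_x|}\le\Big(1+\frac{e^\zeta-1}Q\Big)^{|S_x|}\le e^{2\zeta|S_x|/Q}\le1+\frac{8\zeta|S_x|}Q.$$
The last step uses $\zeta|S_x|/Q\le1$. By independence over the pairs $(x,w)$,
$$\mathbb E_0\,e^{\zeta|E(S)|}\le\exp\big(8\zeta pv\min(v,km)/Q\big).$$
Hence, except with probability $n^{-2v}$,
$$|E(S)|\le\frac{8pv\min(v,km)}Q+2v\Big(1+\frac{\min(v,m)}Q\Big)\log n.$$
A union bound makes this hold for all $S$ with probability $1-o(1)$. Divide by $v^\lambda$ and use $v^{1-\lambda}\min(v,y)\le y^\eta$ to get
$$f(S;\lambda)\le\frac{8p(km)^\eta}Q+2\Big(1+\frac{m^\eta}Q\Big)\log n.$$
Since $pk^\eta\ge1$, (7) gives $m^\eta/Q\le p(km)^\eta/Q\le4k^\delta$. This proves property 1 for sufficiently small $\delta$.

*Part 5: low-degree polynomials.* For $i\in[m]$, define $\chi_i(I)=Q\,\mathbf 1\{i\in I\}-1$. For a uniform $d$-subset, these functions have mean zero and variance $Q-1$, and they sum to zero. By symmetry, $\mathbb E\chi_i\chi_{i'}=-(Q-1)/(m-1)$ when $i\ne i'$. Averaging over independent uniform $i,i'$ gives
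$$\phi_j:=\mathbb E_{i,i'}\big(\mathbb E_I\,\chi_i\chi_{i'}\big)^j=\frac{(Q-1)^j}m\Big(1+\frac{(-1)^j}{(m-1)^{j-1}}\Big).$$
In particular,
$$\phi_1=0,\qquad0\le\phi_j\le4^jk^{js-\alpha}\quad(j\ge2).\tag{9}$$

The set of active pairs has the same law under both distributions. Conditional on it, the likelihood ratio of the subsets is
$$1+\mathbb E_{\sigma,\tau}\Big[\mathbf 1\{H_\tau\text{ sparse}\}\sum_{\emptyset\ne F\subseteq H_\tau}\ \prod_{(x,w)\in F}\chi_{\sigma_x}(I_{xw})\Big].$$
Let $\Lambda$ be the part of this expression with $1\le|F|\le D$. Given the active pairs, each adjacency entry depends on at most one subset $I_{xw}$. A polynomial $g$ of degree at most $D$ is therefore conditionally orthogonal to every term with $|F|>D$. Since $\mathbb E_0\Lambda=0$,
$$|\mathbb E_1g-\mathbb E_0g|=|\mathbb E_0[g\Lambda]|\le\sqrt{\operatorname{Var}_0g}\,\sqrt{\mathbb E_0\Lambda^2}.\tag{10}$$

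Expand $\Lambda^2$ using an independent copy $(\sigma',\tau')$. Terms with different $F$ are orthogonal. If $F\subseteq H_\tau$ has $v_2$ right vertices, then $F\subseteq H_{\tau'}$ with probability $M^{-v_2}$. Write $j_x$ for the degree in $F$ of its left vertex $x$. All $\phi_j$ are nonnegative, so we may drop the sparsity indicator for $\tau'$:
$$\mathbb E_0\Lambda^2\le\mathbb E\Big[\mathbf 1\{H_\tau\text{ sparse}\}\sum_{\substack{F\subseteq H_\tau\\1\le|F|\le D}}M^{-v_2}\prod_x\phi_{j_x}\Big].$$

Consider an isomorphism type with $t$ edges that contributes to this sum. It must itself be sparse, and all $j_x\ge2$ by (9). Its contribution is at most $4^tk^Y$, where
$$Y=-(\beta-1)v_2+\sum_x(1-j_x\theta+j_xs-\alpha).$$
Apply sparsity to the subgraph formed by the edges at left vertices of degree at least $r+1$. This gives
$$-v_2\le\sum_{x:\,j_x\ge r+1}(1-j_x\theta)+3\omega_0t.$$
Multiplying by $\beta-1\ge0$ and using (8), we obtain
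$$Y\le\sum_x\psi(j_x)+3\beta\omega_0t\le(-\nu+3\beta\omega_0)t.$$
There are at most $k^{2\omega_0t}$ types with $t\le D$ edges, and $(2+3\beta)\omega_0=\nu/2$. Consequently
$$\mathbb E_0\Lambda^2\le\sum_{t\ge1}\big(4k^{-\nu/2}\big)^t=O(k^{-\nu/2}).$$
Together with (10) and $n=\Theta(k^{1+\beta})$, this proves property 3 for sufficiently small $\omega>0$. $\square$

#### 5.2.4 Proof of Corollary 1

Theorem 1 gives $\Gamma\le\gamma$. Suppose that an algorithm achieves an exponent $x<\gamma_-(\lambda)$, either in the corruption model or on all graphs. Apply Theorem 3 with $3\epsilon<\gamma_-(\lambda)-x$. With probability $1-o(1)$, the returned set has value above $n^{2\epsilon}$ under $\mathbb P_1$ and at most $n^\epsilon$ under $\mathbb P_0$. This gives a polynomial-time test with vanishing error, contrary to the hypothesis. The remaining statements follow from (1). $\square$
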